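# The limit of an iterative approach to multiobjective fractional programming is EXPTIME-hard to locate on polytopes and need not exist on convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valipour, Yaghoobi and Mashinchi extended Dinkelbach's method to several ratios, with a guarantee of convergence to an efficient solution. We establish two limits of this guarantee, for the method run in exact arithmetic with zero stopping tolerance. First, for linear ratios on a polytope, with the number of objectives part of the input, locating the returned solution with error less than 1/2 is EXPTIME-hard. Hence no polynomial-time algorithm reproduces it, although some efficient solution can be found in polynomial time. Second, for $p$ linear ratios on a compact convex set, the iterates can follow any continuous self-map of a compact subset of $\mathbb R^{p-1}$. The objective values converge, but the iterates need not converge when $p=2$, and their convergence is undecidable for one fixed semialgebraic problem with $p=3$. In all these constructions, every subproblem solved has a unique optimal solution.

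*Keywords:* Multiple objective programming; Fractional programming; Efficiency; Iterative methods; Computational complexity.

## 1. Introduction

In multiobjective fractional programming (MOFP), several ratios are maximized at once. The case of affine numerators and denominators on a polyhedron is known as multiobjective linear fractional programming (MOLFP). Such problems usually have many efficient solutions, so a method that returns one of them also makes a choice among them.

Charnes and Cooper [1] reduced a single linear ratio to a linear program. Kornbluth and Steuer [2] adapted the simplex method to MOLFP, and Costa [3] obtained efficient solutions from weighted sums of the ratios. Stanojević and Stanojević derived efficient solutions from arbitrary feasible points by means of an efficiency test [4], and later used many starting points to approximate the nondominated set [5].

Dinkelbach [6] maximized one ratio through a sequence of parametric problems. Valipour et al. [7] extended this idea to several ratios, adding constraints that keep every objective from decreasing. They showed that the method converges to an efficient solution of an MOLFP problem, and stated that convergence persists for concave-over-convex ratios on convex sets. Two questions follow. Can the solution that the method chooses be computed quickly, by accelerating the iteration or in any other way? On convex sets, does convergence hold for the iterates themselves, or only for their objective values?

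Both questions have precedents for other methods. Disser and Skutella [8] and Adler et al. [9] showed that simplex paths can encode hard problems. Fearnley and Savani [10] proved that finding the solution returned by Dantzig's pivot rule is PSPACE-complete, and Goldberg et al. [11] proved the analogous result for the Lemke–Howson method. These results exclude polynomial time provided that P ≠ PSPACE. Bolte and Pauwels [12] constructed nonconvergent iterates for several methods of smooth convex optimization.

This paper answers both questions negatively for the exact method with zero tolerance. On polytopes, when the number of objectives is part of the input, determining one 0–1 coordinate of the returned solution is EXPTIME-hard (Theorem 4.1). The resulting lower bound applies to every deterministic algorithm and needs no unproved hypothesis (Corollary 4.1). On compact convex sets, $p$ linear ratios can reproduce any continuous dynamics on a compact subset of $\mathbb R^{p-1}$ (Theorem 4.2), and convergence of the iterates is undecidable for $p=3$ (Corollary 4.2). Two quadratic-over-linear ratios on a cube already give iterates that do not converge (Example 5.1).

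The idea of making an optimization method iterate a Boolean circuit is taken from [9,10]. To pass from polynomial space to exponential time, we store an exponentially long tape in the digits of the Dinkelbach parameters. We also use the reflection technique of Ben-Tal and Nemirovski [13] and Kaibel and Pashkovich [14], and the simulation of machines by planar maps due to Moore [15] and Koiran et al. [16].

Section 2 fixes notation, and Section 3 recalls the method. Section 4 contains the main results. Section 5 gives examples and comparisons, and Section 6 concludes.

## 2. Preliminaries

We consider the problem

$$\max\ Z(x)=(z_1(x),\ldots,z_p(x)),\quad z_i(x)=\frac{N_i(x)}{D_i(x)},\qquad \text{s.t. } x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, $N_i$ and $D_i$ are continuous, and $D_i>0$ on $X$. In an MOLFP problem, these functions are affine and $X=\{x:Ax\le b,\ x\ge0\}$. For complexity statements, the data are rational and written in binary. Vector inequalities are componentwise.

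**Definition 2.1** (*See for instance [7]*). A point $\bar x\in X$ is *efficient* if every $x\in X$ with $Z(x)\ge Z(\bar x)$ satisfies $Z(x)=Z(\bar x)$. The vector $Z(\bar x)$ is then *nondominated*.

**Definition 2.2** (*See for instance [17]*). EXPTIME is the class of languages decided by a deterministic Turing machine in time $2^{\nu^{O(1)}}$ on words of length $\nu$.

We use the following case of the time hierarchy theorem.

**Lemma 2.1** (*See for instance [17]*). *Some language in EXPTIME cannot be decided in deterministic time $O(2^\nu)$.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. Sets defined from semialgebraic sets by quantifying over real variables are semialgebraic, and a bounded semialgebraic function on an interval has one-sided limits at its endpoints [18].

## 3. The iterative approach of Valipour, Yaghoobi and Mashinchi

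For $\lambda\in\mathbb R^p$, consider the subproblem

$$\begin{array}{ll}\max&\displaystyle\sum_{i=1}^p\big(N_i(x)-\lambda_iD_i(x)\big)\\[2mm] \text{s.t.}&N_i(x)-\lambda_iD_i(x)\ge0\quad(i=1,\ldots,p),\qquad x\in X.\end{array}\tag{2}$$

We study the method of [7] in the following form, with exact arithmetic and zero tolerance.

- **Step 1.** Choose $x^0\in X$. Set $\lambda^0=Z(x^0)$ and $k=1$.
- **Step 2.** Find an optimal solution $x^k$ of (2) with $\lambda=\lambda^{k-1}$.
- **Step 3.** If the optimal value is zero, return $x^k$. Otherwise set $\lambda^k=Z(x^k)$, increase $k$ by one, and go to Step 2.

Fixed positive weights in the sum do not affect our constructions, since dividing $N_i$ by its weight cancels them. In auxiliary problems, we also allow a run to start directly from a vector $\lambda^0$ for which (2) is feasible.

**Definition 3.1.** A run is *regular* if every subproblem solved in it has exactly one optimal solution.

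A regular run does not depend on the solver used in Step 2. The next lemma is the convergence result of [7], in the form that holds for every problem (1).

**Lemma 3.1.** *A returned point is efficient. In an infinite run, $\lambda^k$ converges to a nondominated vector, and every accumulation point of $(x^k)$ is efficient.*

**Proof.** If the optimal value of (2) is zero, every feasible point has objective vector $\lambda$. This proves the first claim.

In an infinite run, $\lambda^k$ increases to a limit $\lambda^*$. The optimal values $V_k=\sum_iD_i(x^k)(\lambda_i^k-\lambda_i^{k-1})$ therefore tend to zero. Any $x\in X$ with $Z(x)\ge\lambda^*$ is feasible in all subproblems, so $\sum_iD_i(x)(z_i(x)-\lambda_i^*)\le V_k$ for all $k$. Thus $Z(x)=\lambda^*$. Accumulation points exist and have objective vector $\lambda^*$, which completes the proof. □

## 4. Main results

Sections 4.1–4.3 treat polytopes. Section 4.4 treats convex sets and can be read independently.

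### 4.1. Generating small coefficients

Our simulation needs coefficients with exponentially many digits. We first show that the method can generate them itself. Put $\delta_j=2^{-2^j}$, so that $\delta_0=1/2$ and $\delta_{j+1}=\delta_j^2$.

**Definition 4.1.** A *compressed problem* consists of a rational polytope $P\subset[0,1]^n$ given by inequalities, rational linear ratios with denominators in $[1,2]$ on $P$, and a list of *links*. A link $(u,v,j)$ is the equation $v=\delta_ju$ between two variables, with its *level* $j$ written in unary. The feasible region consists of the points of $P$ that satisfy all links.

A chain of links along the binary digits of an integer $e\ge0$ multiplies a variable by $2^{-e}$. The intermediate variables lie in $[0,1]$ and are uniquely determined. We may therefore use coefficients $2^{-e}$, with $e$ written in binary, in the constraints and numerators of a compressed problem.

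**Lemma 4.1.** *Suppose that the run of a compressed problem from a rational vector $\lambda^0$ is regular and returns $x^*$. From the problem and $\lambda^0$, one can construct in polynomial time an ordinary MOLFP problem with the following properties.*

1. *Its feasible region lies in a unit cube and contains the origin, and its denominators lie in $[1,2]$ on that region.*
2. *Its variables include $x$. The run from the origin is regular and returns a point with $x=x^*$.*
3. *For each $i$, one of its objectives equals $\lambda_i^0$ at the origin and $z_i(x^*)$ at the returned point.*

**Proof.** Let $J\ge1$ bound the levels. Besides $x$, take variables $f_0,\ldots,f_{J+1}$, $d_0,\ldots,d_J$ and $e_0,\ldots,e_{J-1}$. Write $f=f_{J+1}$ and $f_{J+2}=0$. The feasible region is given by

$$\begin{gathered}1\ge f_0\ge\cdots\ge f_{J+1}\ge0,\qquad x\in fP,\qquad d_0=f_0/2,\qquad 0\le d_j\le f_j,\\ 0\le e_j\le f_{j+1},\qquad 0\le d_j-e_j\le1-f_{j+1}.\end{gathered}\tag{3}$$

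Here $x\in fP$ means that the right-hand sides of the inequalities of $P$, including $0\le x\le1$, are multiplied by $f$.

Add the triples $(e_j,d_{j+1},j)$, $0\le j<J$, to the list of links, and let $\Gamma$ be the length of the new list. No link is imposed as a constraint. By (3), every link $(u,v,j)$ has $0\le u,v\le f_{j+1}$.

Obtain $\hat N_i(x,f)$ and $\hat D_i(x,f)$ by multiplying the constant terms of $N_i$ and $D_i$ by $f$. Let $C$ be the sum of the absolute values of the coefficients of $\Psi=\sum_i(\hat N_i-\lambda_i^0\hat D_i)$, so that $\Psi\le Cf$. Put $M=4\Gamma+C+1$ and $M_j=3^{J+1-j}M$. The objectives are

$$\text{(a)}\ \ M_j\frac{2f_j-f_{j+1}}{2-f_{j+1}},\qquad \text{(b)}\ \ \frac{\pm(d_j+v)-(1-f_j)}{1+u},\qquad \text{(c)}\ \ \frac{\hat N_i+(1-f)\lambda_i^0}{\hat D_i+1-f}.$$

There is one objective (a) for each $0\le j\le J+1$, a pair (b) for each link, and one objective (c) for each $i$. Property 1 is immediate.

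For $0\le s\le J+1$, define a point $\xi^s$ of (3) by

$$f_j=1\ \ (j<s),\qquad f_j=0\ \ (j\ge s),\qquad d_j=\delta_jf_j,\qquad e_j=\delta_jf_{j+1},\qquad x=0.$$

Thus $\xi^0$ is the origin. At $\xi^s$, the objectives (a) and (b) equal $M_j$ and $\pm\delta_j$ for $j<s$, and they equal $0$ and $-1$ for $j\ge s$. The objectives (c) equal $\lambda_i^0$. In particular, no objective decreases from $\xi^s$ to $\xi^{s+1}$.

Consider the subproblem whose parameter is the objective vector of $\xi^s$. For $j<s$, the constraint from (a) reads $2M_j(f_j-1)\ge0$, so $f_j=1$. Each pair (b) of level $j<s$ then gives $d_j+v=\delta_j(1+u)$. Note that $f_{j+1}=1$ implies $e_j=d_j$. Induction on $j$, using the added links, now yields

$$d_j=\delta_j,\quad\text{and}\quad v=\delta_ju\ \text{ for every link of level }j\qquad(j<s).\tag{4}$$

The objectives (a) and (b) with $j<s$ contribute zero to the sum in (2).

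Suppose that $s\le J$. The remaining objectives (a) contribute $2M_sf_s-\sum_{j>s}M_jf_j$. A pair (b) of level $j\ge s$ contributes $2(f_j+u)$, and the objectives (c) contribute $\Psi$. If $\Gamma_s$ links have level $s$, the total is at most

$$2(M_s+\Gamma_s)f_s+(4\Gamma+C-M)f_{s+1}=2(M_s+\Gamma_s)f_s-f_{s+1}.$$

The feasible point $\xi^{s+1}$ attains the positive value $2(M_s+\Gamma_s)$. Every optimal solution therefore has $f_s=1$ and $f_{s+1}=0$. By (3) and (4), it equals $\xi^{s+1}$.

For $s=J+1$, all links hold and only $(x,f)$ is free. The constraints from (c) are $\hat N_i-\lambda_i^0\hat D_i\ge0$, and the function maximized is $2Mf+\Psi$. If $f=0$, its value is zero. If $f>0$, then $x/f$ ranges over the feasible set of the first compressed subproblem. Let that subproblem have solution $x^1$ and value $V\ge0$. The best value for a given $f$ is $f(2M+V)$, so the unique optimum has $f=1$ and $x=x^1$.

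From then on, (a) forces $f=1$, and the subproblems coincide with those of the compressed problem. Properties 2 and 3 follow. □

### 4.2. Converting bits into small numbers

The next lemma applies the reflection technique of [13,14] to a hyperbola.

**Lemma 4.2.** *For $\nu\ge1$, there is a compressed system of size polynomial in $\nu$, in variables $b,c$ and auxiliary variables, that implies $c\ge b^2$. If $b=0$, or $b=2^{-t}$ for an integer $0\le t<2^\nu$, then exactly one solution with this value of $b$ has $c=b^2$.*

**Proof.** Put $\omega_j=2^{-(2^{j+1}-1)}$. With all variables in $[0,1]$, impose $\varphi_0=b$, $\psi_0\ge b$, $\varphi_\nu=1$, $\psi_\nu=c$, and

$$\omega_j\varphi_{j+1}+\psi_{j+1}=\omega_j\varphi_j+\psi_j,\qquad \varphi_{j+1}\ge\varphi_j,\qquad \psi_{j+1}\ge\omega_j\varphi_j\qquad(0\le j<\nu).$$

Then

$$\varphi_{j+1}\psi_{j+1}-\varphi_j\psi_j=(\varphi_{j+1}-\varphi_j)(\psi_{j+1}-\omega_j\varphi_j)\ge0,$$

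so $c\ge\varphi_0\psi_0\ge b^2$. If $c=b^2$, all these differences vanish, and hence

$$\omega_j\varphi_j=\min\{\omega_j\varphi_{j+1},\psi_{j+1}\},\qquad \psi_j=\max\{\omega_j\varphi_{j+1},\psi_{j+1}\}.\tag{5}$$

These equations determine the auxiliary variables backwards from $(\varphi_\nu,\psi_\nu)=(1,c)$.

It remains to exhibit a solution. For $b=c=0$, take $\varphi_j=0$ and $\psi_j=\omega_{\nu-1}$ for $j<\nu$. For $b=2^{-t}$, put $t_\nu=t$ and $t_j=\min\{t_{j+1},\,2^{j+1}-1-t_{j+1}\}$. Then $0\le t_j<2^j$ and $t_j\le t$. The values $\varphi_j=b2^{t_j}$ and $\psi_j=b2^{-t_j}$ satisfy (5), the bounds and the end conditions. □

For an integer $\ell\ge6$, put

$$q=2^{\ell+1},\qquad \epsilon=2^{-q},\qquad \Lambda=q(\ell+1)2^{\ell+2^\ell}.$$

Then

$$12\ell\epsilon\Lambda=12\ell(\ell+1)2^{2\ell+1-2^\ell}\le1.\tag{6}$$

Consider a circuit with at most $\ell$ NAND gates that computes a function

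$$\tau:\{0,1\}^h\to\{0,\ldots,2^\ell-1\}\cup\{\infty\}.$$

Its outputs are a bit $s_0$, equal to 1 exactly when $\tau$ is finite, and the binary digits $t_0,\ldots,t_{\ell-1}$ of a finite value. Outputs may be constants. We set $\epsilon^\infty=0$.

**Lemma 4.3.** *There is a compressed system of size polynomial in $h+\ell$, in variables $y\in[0,1]^h$, $w$ and auxiliary variables, with the following properties. For every $\bar y\in\{0,1\}^h$, with $\bar w=\epsilon^{\tau(\bar y)}$:*

1. *every solution satisfies $w\ge\bar w\,(1-\Lambda\|y-\bar y\|_1)$;*
2. *exactly one solution has $y=\bar y$ and $w=\bar w$.*

**Proof.** All variables lie in $[0,1]$. Describe a gate $o$ with inputs $o',o''$ by the standard inequalities

$$o\ge1-o',\qquad o\ge1-o'',\qquad o\le2-o'-o''.$$

Let bars denote the Boolean values on input $\bar y$. The inequalities imply $|o-\bar o|\le|o'-\bar o'|+|o''-\bar o''|$. Hence each output differs from its Boolean value by at most $2^\ell\|y-\bar y\|_1$.

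Next impose

$$s_{j+1}\ge\delta_js_j,\qquad s_{j+1}\ge s_j-t_j\qquad(0\le j<\ell).$$

Define $\bar s_{j+1}=\delta_j^{\bar t_j}\bar s_j$, so that $\bar s_\ell=2^{-\tau(\bar y)}$. Using the first inequality when $\bar t_j=1$ and the second when $\bar t_j=0$, we obtain

$$s_\ell\ge\bar s_\ell-|s_0-\bar s_0|-\sum_j|t_j-\bar t_j|\ge\bar s_\ell-(\ell+1)2^\ell\|y-\bar y\|_1.$$

Finally, connect $s_\ell$ to $w$ by $\ell+1$ successive copies of Lemma 4.2 with $\nu=2\ell$. This gives $w\ge s_\ell^q$.

Property 1 is trivial if $\bar w=0$. Otherwise $\bar s_\ell\ge2^{-2^\ell}$, and it follows from the tangent inequality

$$s_\ell^q\ge\bar w+q(\bar w/\bar s_\ell)(s_\ell-\bar s_\ell).$$

If $y=\bar y$, all gates take their Boolean values, and $s_{j+1}-\bar s_{j+1}\ge\delta_j^{\bar t_j}(s_j-\bar s_j)\ge0$. Thus $w=\bar w$ forces $s_j=\bar s_j$ for all $j$, and it forces every squaring to be exact. The values $\bar s_j$ are feasible, and the input of each squaring is zero or $2^{-t}$ with $t<2^{2\ell}$. Lemma 4.2 now gives Property 2. □

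We call such a $w$ a *power variable*, and $\bar w$ its *prescribed value* at $\bar y$.

### 4.3. The lower bound for MOLFP problems

We write a computation as a recurrence in which each bit is produced $T$ steps before it is needed.

**Lemma 4.4.** *Fix a language in EXPTIME. With each word one can associate an odd $T\ge1$, an integer $K\ge4$, bits $a_j$ $(j\in\mathbb Z)$, and vectors $y^1,\ldots,y^K\in\{0,1\}^h$ such that:*

1. *$a_j=0$ for $j\le T+1$, and $a_K=1$ exactly when the word is in the language;*
2. *$y_1^k=a_k$, and $y_h^k=1$ exactly when $k=K$;*
3. *a Boolean circuit computes from $y^k$ the number $k$, the bit $a_{k+T}$ and, if $k<K$, the bits $y_2^{k+1},\ldots,y_h^{k+1}$.*

*The circuit, the vector $y^1$, and the binary expansions of $T$ and $K$ are computable in polynomial time.*

**Proof.** Take a one-tape machine for the language that uses cells $0,\ldots,2^s-1$ and halts on cell 0 in fewer than $2^s$ steps. Here $s\ge2$ is polynomial in the length of the word. After halting, the configuration is repeated.

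Encode each cell, together with the state if the head is there, by $c$ bits, where $c$ is a constant power of two. Let the first bit indicate the accepting state. Put $R=c2^s$. Set $a_j=0$ for $j<R$, and write configuration $t\ge0$ in positions $(t+1)R,\ldots,(t+2)R-1$. With $T=R-2c-1$ and $K=R2^s$, Property 1 holds.

Let $y^k$ consist of $a_k,a_{k-1},\ldots,a_{k-4c}$, followed by the $1+\log_2K$ binary digits of $k$, the most significant last. This gives Property 2.

For $j<2R$, the bit $a_j$ is computable in polynomial time from $j$ and the word. For $j\ge2R$, it is determined by $j$ and at most three adjacent cells of the previous configuration. Their bits lie within distance $2c-1$ of position $j-R$. When $j=k+T$, these positions lie between $k-4c$ and $k-2$, so the bits occur in $y^k$. The bits $y_2^{k+1},\ldots,y_h^{k+1}$ are obtained by a shift and an increment. This proves Property 3. □

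The circuit cannot compute $y_1^{k+1}=a_{k+1}$. In the next construction, the parameters of the method supply this bit.

**Lemma 4.5.** *From the data of Lemma 4.4, one can construct in polynomial time a compressed problem and an integer vector $\lambda^0$ whose run is regular and returns a point with a designated coordinate equal to $a_K$. Moreover, a designated objective has initial parameter zero, and its final value is positive if $a_K=1$ and zero otherwise.*

**Proof.** *The stored numbers.* Put $\gamma=\epsilon^3$, $\eta=\epsilon^{6K}$, $\rho_K=0$, and

$$\rho_k=\epsilon^{6k}\Big(1+\sum_{j=0}^{T-1}(-1)^ja_{k+1+j}\,\epsilon^{3j-2}\Big)\qquad(1\le k<K).$$

Thus $\rho_k$ stores the next $T$ bits, and $\rho_1=\epsilon^6$. Since $T$ is odd, cancellation gives

$$\rho_k+\gamma\rho_{k-1}=\epsilon^{6k}+\epsilon^{6k-3}+a_k\epsilon^{6k-5}+a_{k+T}\,\epsilon^{6k+3T-5}\qquad(1<k<K).\tag{7}$$

The terms with $j\ge1$ inside the parentheses have total absolute value at most $2\epsilon$. Therefore

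$$\tfrac12\,\epsilon^{6k-2a_{k+1}}\le\rho_k\le2\epsilon^{6k-2a_{k+1}}\qquad(1\le k<K).\tag{8}$$

In particular, $\rho_1>\cdots>\rho_K$.

*The problem.* Take variables $y,g\in[0,1]^h$ and $m_1,r_0,r_1\in[0,1]$. Add the following power variables, all with input $y$, specified by their prescribed values at $y^k$.

- The variables $v$ and $m_i$ $(2\le i\le h)$ have values $\epsilon^{6k-1}$ and $\epsilon^{6k-2y_i^{k+1}}$ for $k<K$, and zero for $k=K$.
- The variable $w$ has value $\epsilon^6$ for $k=1$, and zero otherwise.
- For each $b\in\{0,1\}$, there are four variables, whose sum is denoted by $W_b$. Their values are the four terms on the right of (7) if $1<k<K$ and $b\equiv k-1\pmod 2$, and zero otherwise.

By Lemma 4.4, all the exponents are computed from $y^k$ by circuits of polynomial size. These circuits do not depend on $\epsilon$. Choose $\ell\ge\max\{h,6\}$, polynomially bounded, so that Lemma 4.3 applies to all of them. Impose also

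$$\begin{gathered}m_1\ge w,\qquad m_1+r_b\ge W_b,\qquad r_b\ge\gamma m_1\qquad(b=0,1),\\ g_i\le y_i,\qquad 0\le y_h-g_i\le1-y_i\qquad(1\le i\le h).\end{gathered}\tag{9}$$

For Boolean $y$, the second line says that $g=y_hy$. The objectives are

$$-\frac{m_i}{1+y_i},\qquad -\frac{v}{2-y_i}\qquad(1\le i\le h),\tag{10}$$

$$-r_0,\qquad -r_1,\qquad -(w+W_0+W_1),\tag{11}$$

$$\eta g_i,\qquad \eta(y_h-g_i)\qquad(1\le i\le h).\tag{12}$$

The pairs (10) pass the next vector $y$ to the next subproblem. The variables $r_0,r_1$ take turns holding the stored number, and the objectives (12) fix the final state.

The initial parameters of the $i$th pair (10) are $(-2,-1)$ if $y_i^1=1$, and $(-1,-2)$ otherwise. Those of (11) are $-1$, and those of (12) are zero.

Define $x^k$ by $y=y^k$, $g=y_h^ky^k$ and $m_1=\rho_k$, with all power variables at their prescribed values. For $k\in\{1,K\}$, put $r_0=r_1=\gamma\rho_k$. For $1<k<K$ and $b\equiv k-1\pmod 2$, put $r_b=\gamma\rho_{k-1}$ and $r_{1-b}=\gamma\rho_k$. Lemma 4.3 and the links determine the auxiliary variables. By (7) and (8), each $x^k$ satisfies (9).

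We prove by induction that $x^k$ is the unique solution of the $k$th subproblem for $1\le k\le K$.

*Feasibility.* Put $\theta=\epsilon^{6k-6}$, and let $(-\alpha_i,-\beta_i)$ be the current parameters of the $i$th pair (10). For $k\ge2$, the values at $x^{k-1}$ and (8) give

$$\tfrac14\theta\epsilon^{-2y_i^k}\le\alpha_i\le2\theta\epsilon^{-2y_i^k},\qquad \frac{\theta}{2\epsilon}\le\beta_i\le\frac\theta\epsilon.$$

Since $\epsilon\le1/8$, it follows that

$$\alpha_i,\beta_i\ge\theta/4,\qquad (2y_i^k-1)(\alpha_i-\beta_i)\ge\theta.\tag{13}$$

The choice of $\lambda^0$ gives (13) for $k=1$ as well.

At $x^k$ we have $m_i,v\le2\epsilon^4\theta<\theta/4$, so the objectives (10) strictly exceed their parameters. The values of $r_0,r_1$ are at most 1 and do not increase with $k$. The sum $w+W_0+W_1$ is at most $4\epsilon\theta$, while its current upper bound is at least $\theta$. The objectives (12) are nonnegative, and their current parameters are zero. Thus $x^k$ is feasible in (2) and has positive value.

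*Optimality.* Up to a constant, the function maximized is

$$\Phi=\sum_i(\alpha_i-\beta_i)y_i+h\eta y_h-hv-\sum_{i\ge2}m_i-(w+W_0+W_1)-(m_1+r_0+r_1).$$

If $1<k<K$, let $b\equiv k-1\pmod 2$. The subproblem contains the constraint $r_b\le\gamma\rho_{k-1}$, and

$$\begin{gathered}m_1+r_0+r_1=(1+\gamma)W_b-\gamma^2\rho_{k-1}+S,\\ S=(1+\gamma)(m_1+r_b-W_b)+(r_{1-b}-\gamma m_1)+\gamma(\gamma\rho_{k-1}-r_b).\end{gathered}$$

If $k\in\{1,K\}$, we use instead

$$\begin{gathered}m_1+r_0+r_1=(1+2\gamma)w+S,\\ S=(1+2\gamma)(m_1-w)+(r_0-\gamma m_1)+(r_1-\gamma m_1).\end{gathered}$$

In both cases, the three terms of $S$ are nonnegative on the feasible set of the subproblem and vanish at $x^k$. Hence, up to a constant,

$$\Phi=\sum_i(\alpha_i-\beta_i)y_i+h\eta y_h-Q-S,$$

where $Q$ is a linear combination of all the power variables with positive coefficients. These coefficients sum to at most $2h+16\le5\ell$.

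Let $x$ be feasible in the subproblem, and put $\Delta=\|y-y^k\|_1$. Every prescribed value at $y^k$ is at most $\epsilon\theta$, so Lemma 4.3 gives

$$Q(x)\ge Q(x^k)-5\ell\epsilon\Lambda\theta\Delta.$$

Also $h\eta\le\ell\epsilon\Lambda\theta$. By (13) and (6),

$$\Phi(x)-\Phi(x^k)\le-(1-6\ell\epsilon\Lambda)\theta\Delta-S\le-\tfrac12\theta\Delta-S.$$

Thus $x^k$ is optimal, and every optimal $x$ has $y=y^k$, $S=0$ and $Q(x)=Q(x^k)$.

When $y=y^k$, each power variable is at least its prescribed value. The equality for $Q$ therefore fixes all of them, and Lemma 4.3 fixes their auxiliary variables. The equation $S=0$ fixes $m_1,r_0,r_1$, and (9) fixes $g$. Hence $x=x^k$.

*Termination.* At $x^K$, the objectives (10) and (11) vanish. In the next subproblem, $m_1,r_0,r_1$ and all power variables must therefore vanish. The constraints from (12), together with (9), give

$$y_i\ge g_i\ge y_i^K,\qquad 1-y_i\ge y_h-g_i\ge1-y_i^K.$$

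So $y=y^K$, and $x^K$ is the only feasible point. The method returns it. At this point $y_1=a_K$, and the objective $\eta g_1$ equals $\eta a_K$. □

**Theorem 4.1.** *For every language in EXPTIME, there is a polynomial-time map from words to MOLFP problems, whose number of objectives grows with the word, with the following properties.*

1. *$0\in X\subset[0,1]^n$, and $1\le D_i\le2$ on $X$ for every $i$.*
2. *The run from the origin is regular and finite.*
3. *If the word is in the language, the returned point $x^*$ has $x_1^*=1$ and $z_1(x^*)>z_1(0)$. Otherwise $x_1^*=0$ and $z_1(x^*)=z_1(0)$.*

*Consequently, it is EXPTIME-hard to approximate the returned point with error less than $1/2$ in the maximum norm. It is also EXPTIME-hard to decide whether the method improves a given objective at all.*

**Proof.** Apply Lemmas 4.4, 4.5 and 4.1 in this order, and list the designated coordinate and objective first. □

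**Corollary 4.1.** *There is a constant $c>0$ such that no deterministic algorithm with running time $O(2^{L^c})$, where $L$ is the input length, approximates the returned point with error less than $1/2$ on all MOLFP problems that satisfy Properties 1 and 2 of Theorem 4.1.*

**Proof.** Apply Theorem 4.1 to the language of Lemma 2.1. For some $d$, words of large length $\nu$ give problems of length $L\le\nu^d$. For $c=1/(2d)$, such an algorithm would decide the language in time $2^{O(\sqrt\nu)}$, a contradiction. □

### 4.4. Convex feasible regions

On a convex set, the parameters can carry information through infinitely many iterations.

**Theorem 4.2.** *Let $p\ge2$, let $U\subset\mathbb R^{p-1}$ be nonempty and compact, and let $F:U\to U$ be continuous. There are a problem (1) with $p$ linear ratios on a compact convex set $X\subset\mathbb R^{3p}$, a number $\mu\in(0,1]$, and a continuous map $\sigma:U\times[0,\mu]\to X$ with the following properties.*

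1. *The first $p$ coordinates of $\sigma(u,s)$ are $(u,s)$.*
2. *For every $u\in U$, the run from $\sigma(u,\mu)$ is regular and infinite, and*
$$x^k=\sigma(F^k(u),s_k),\qquad s_0=\mu,\qquad 0<s_{k+1}\le s_k^2/2.$$
3. *If $U$ and $F$ are semialgebraic, so is $X$.*

*In particular, the iterates converge if and only if the orbit $F^k(u)$ converges.*

**Proof.** Choose a simplex with rational vertices $c_1,\ldots,c_p$ that contains $U$ in its interior. Let $\pi_i(u)$ be the barycentric coordinates of $F(u)$. By compactness, there is a rational $\mu\in(0,1]$ with $\pi_i\ge\mu$ on $U$ for all $i$. Choose a rational $B\ge1+\max_{i,u}\|u-c_i\|_2^2$.

On $U\times[0,\mu]$, define

$$d_i=B+s-\|u-c_i\|_2^2,\qquad E=\frac{s^2}{\sum_i\pi_id_i},\qquad n_i=-E\pi_id_i.$$

Then $d_i\ge1$, $0\le E\le s^2$ and $\sum_in_i=-s^2$. Put

$$\sigma(u,s)=(u,s,n_1,\ldots,n_p,d_1,\ldots,d_p),$$

and let $X$ be the convex hull of the image of $\sigma$. Let $N_i$ and $D_i$ be the coordinate functions corresponding to $n_i$ and $d_i$. The set $X$ is compact, and $D_i\ge1$ on it. Property 1 is clear. Property 3 follows from Carathéodory's theorem, which describes $X$ with finitely many real quantifiers.

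Suppose that the current point is $\sigma(u,s)$ with $s>0$. The parameters are $\lambda_i=-E\pi_i(u)$, where $E=E(u,s)>0$. Since $\sum_i\pi_i(u)=1$ and $\sum_i\pi_i(u)c_i=F(u)$, the objective of (2) at a point $\sigma(u',s')$ equals

$$-s'^2+E\sum_i\pi_i(u)\,d_i(u',s')=-\big(s'-E/2\big)^2-E\,\|u'-F(u)\|_2^2+\text{constant}.$$

Its unique maximizer is $u'=F(u)$, $s'=E/2$, and $0<s'\le s^2/2\le\mu$. The objective of (2) is linear, so $\sigma(u',s')$ is also its unique maximizer on $X$. Finally, $E\le\mu$ gives

$$-z_i(\sigma(u',s'))\le s'^2=E^2/4<E\mu\le-\lambda_i.$$

The added constraints of (2) thus hold strictly, and the optimal value is positive. Property 2 follows by induction. The last assertion follows from Property 1, the continuity of $\sigma$, and $s_k\to0$. □

**Corollary 4.2.** *There is a fixed problem with three linear ratios on a compact convex semialgebraic subset of $\mathbb R^9$ for which no algorithm decides, given a rational starting point, whether the iterates converge. This remains true when the run is promised to be regular.*

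**Proof.** By Minsky [19], there is a fixed two-counter machine for which halting from a given configuration is undecidable. By adding a parity bit to the state, we may assume that every step changes the state. Number the states $0,\ldots,H$. In the manner of [15,16], encode state $j$ with counter values $a,b$ by

$$(2j+2^{-a},\,2^{-b})\in U=[0,2H+1]\times[0,1].$$

Consider the pairwise disjoint compact boxes $(2j+I)\times I'$, where $I,I'\in\{[0,\frac12],\{1\}\}$. Each box determines the state and the outcomes of both zero tests. An increment halves the corresponding power of two, and a decrement doubles it. One step of the machine is therefore given by a rational affine map on each box. On the boxes of halting states, use the identity.

This defines a Lipschitz semialgebraic map $G$ on the union $Y$ of the boxes. For a large integer $\kappa$, extend its coordinates to $U$ by the usual formula

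$$u\mapsto\min_{u'\in Y}\big(G_i(u')+\kappa\|u-u'\|_1\big),$$

and project the result onto the rectangle $U$. We obtain a continuous semialgebraic map $F:U\to U$. It sends the code of each nonhalting configuration to the code of its successor, and it fixes the codes of halting configurations.

Apply Theorem 4.2 with $p=3$. If $u$ encodes a configuration, then $\sigma(u,\mu)$ is rational and computable. If the machine halts, the orbit of $u$ is eventually constant, so the iterates converge. Otherwise the first coordinates of consecutive iterates always differ by at least 1. Deciding convergence would therefore decide halting. □

## 5. Examples and comparisons

The first example shows that nonconvergence already occurs for very simple concave-over-linear ratios.

**Example 5.1.** Consider

$$\max\ \left(\frac{-x_1^2}{1+x_2+x_3},\ \frac{-x_2^2}{2+x_1-x_3}\right)\qquad\text{s.t. } x\in[0,1]^3.$$

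Write the current parameter as $(-e_1,-e_2)$, and suppose that

$$0<e_1^2\le e_2<e_1\le1.\tag{14}$$

The objective of (2) is, up to a constant,

$$-x_1^2+e_2x_1-x_2^2+e_1x_2+(e_1-e_2)x_3.$$

Its unique maximizer on the cube is $(e_2/2,\,e_1/2,\,1)$. The objective vector there is $(-e_1',-e_2')$, where

$$e_1'=\frac{e_2^2}{8+2e_1}<e_1,\qquad e_2'=\frac{e_1^2}{4+2e_2}<e_2.$$

This point is therefore the next iterate. Moreover,

$$0<(e_2')^2\le e_2^2/16\le e_1'<e_2'\le e_1^2/4,$$

so (14) holds again with the indices exchanged. The map $(x_1,x_2,x_3)\mapsto(x_2,x_1,1-x_3)$ exchanges the two objectives, so the following iterate has $x_3=0$, and the argument repeats.

At $x^0=(1,1,0)$ we have $(e_1,e_2)=(\frac12,\frac13)$, which satisfies (14). The run is regular and continues with

$$x^1=\left(\tfrac16,\tfrac14,1\right),\qquad x^2=\left(\tfrac3{112},\tfrac1{162},0\right),\qquad\ldots$$

The even iterates tend to $(0,0,0)$, and the odd iterates tend to $(0,0,1)$. Adding each denominator to its numerator makes the numerators nonnegative and leaves the run unchanged.

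**Example 5.2.** Apply Theorem 4.2 to the tent map $F(u)=1-|2u-1|$ on $[0,1]$, which has orbits of every period and a dense orbit. The accumulation points of a run are the points $\sigma(u,0)$ for which $u$ is an accumulation point of the orbit. Thus, in one semialgebraic problem with two linear ratios, the iterates can have any positive finite number of accumulation points, or a whole arc of them, depending on the starting point.

**Remark 5.1** (*Comparison with Dinkelbach's method*). Two objectives are necessary for such examples. Let $p=1$, let the data be semialgebraic, and consider an infinite regular run. The added constraint in (2) does not affect the maximizers. The set of $\lambda$ for which $N_1-\lambda D_1$ has a unique maximizer on $X$ is semialgebraic and contains the strictly increasing sequence $(\lambda^k)$. It therefore contains an open interval with right endpoint $\lambda^*=\lim\lambda^k$. On this interval the maximizer is a bounded semialgebraic function, so it has a limit at $\lambda^*$. Hence the iterates converge.

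**Remark 5.2** (*Comparison with lexicographic optimization*). For an MOLFP problem, maximize $z_1,\ldots,z_p$ lexicographically over the polytope $\{x\in X:Z(x)\ge Z(x^0)\}$. By the transformation of [1], this takes $p$ linear programs. Each optimal set is a face of that polytope, so all the optimal values have polynomial length. This standard procedure finds, in polynomial time, an efficient solution at least as good as $x^0$. The cost in Corollary 4.1 therefore comes from the particular solution that the iterative approach selects.

## 6. Concluding remarks

For the exact method with zero tolerance, the convergence guarantee of [7] cannot be strengthened in either of the two directions considered. On polytopes with arbitrarily many objectives, no polynomial-time algorithm locates the selected solution, even approximately. On convex sets, the guarantee must be understood as in Lemma 3.1, since the iterates themselves need not converge.

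The objective values in our constructions eventually change by extremely small amounts. The results therefore give no lower bound for approximating the limiting objective vector, or for a run stopped at a positive tolerance. We have not determined the complexity of locating the returned point on polytopes with a fixed number of objectives, or whether Corollary 4.2 holds with two objectives.

## References

[1] A. Charnes, W.W. Cooper, Programming with linear fractional functionals, Naval Res. Logist. Q. 9 (1962) 181–186.

[2] J.S.H. Kornbluth, R.E. Steuer, Multiple objective linear fractional programming, Manage. Sci. 27 (1981) 1024–1039.

[3] J.P. Costa, Computing non-dominated solutions in MOLFP, Eur. J. Oper. Res. 181 (2007) 1464–1475.

[4] B. Stanojević, M. Stanojević, On the efficiency test in multi-objective linear fractional programming problems by Lotfi et al. 2010, Appl. Math. Model. 37 (2013) 7086–7093.

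[5] B. Stanojević, M. Stanojević, A computationally efficient algorithm to approximate the Pareto front of multi-objective linear fractional programming problem, RAIRO Oper. Res. 53 (2019) 1229–1244.

[6] W. Dinkelbach, On nonlinear fractional programming, Manage. Sci. 13 (1967) 492–498.

[7] E. Valipour, M.A. Yaghoobi, M. Mashinchi, An iterative approach to solve multiobjective linear fractional programming problems, Appl. Math. Model. 38 (2014) 38–49.

[8] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, in: Proc. SODA, 2015.

[9] I. Adler, C. Papadimitriou, A. Rubinstein, On simplex pivoting rules and complexity theory, in: Proc. IPCO, 2014.

[10] J. Fearnley, R. Savani, The complexity of the simplex method, in: Proc. STOC, 2015; arXiv:1404.0605.

[11] P.W. Goldberg, C.H. Papadimitriou, R. Savani, The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions, ACM Trans. Econ. Comput. 1 (2) (2013).

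[12] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[13] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[14] V. Kaibel, K. Pashkovich, Constructing extended formulations from reflection relations, in: Proc. IPCO, 2011; arXiv:1011.3597.

[15] C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990) 2354–2357.

[16] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994) 113–128.

[17] C.H. Papadimitriou, Computational Complexity, Addison-Wesley, 1994.

[18] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[19] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
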